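# Vicious walks with a growing number of walkers and the two-matrix model: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ simple random walkers that start from neighboring sites and are conditioned not to meet during $K$ steps. For fixed $N$, Katori and Tanemura identified the diffusion limit of their positions with the eigenvalues of the Pandey–Mehta two-matrix model. We determine how fast $N$ may grow. At the final time, or at a fixed fraction of it, the whole configuration agrees asymptotically in total variation with the eigenvalues rounded to the lattice if and only if $N^2/K\to0$. The error is $O(N^2/K)$, and a corresponding bound holds jointly at times separated by much more than $N^2$ steps. For walkers conditioned never to meet, the bound holds uniformly in the initial configuration, with Dyson's model started from that configuration. When $N^2/K$ has a positive finite limit, we compute the limiting distance to the Pandey–Mehta density restricted to the lattice.

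## I. INTRODUCTION

Fisher's vicious walkers [1] are random walkers conditioned to avoid one another up to a given time $K$. Katori and Tanemura [2] showed that, in the diffusion limit, their positions at time $k$ are distributed as the eigenvalues of the two-matrix model of Pandey and Mehta [3] with parameter $\alpha^2=1-k/K$. This model interpolates between the Gaussian unitary and orthogonal ensembles (GUE and GOE). They later proved a functional limit theorem [4] and identified the whole limit process with an eigenvalue process [5].

The number $N$ of walkers is fixed in these results. It is also fixed in the extensions to general steps [6,7] and to inhomogeneous chains [8]. Nagao and Forrester [9] pointed out that the Gaussian description requires taking the long-time limit first, and asked about joint limits.

Work on growing $N$ has concentrated on particular observables.

- For general steps, Baik and Suidan [10] obtained random matrix statistics for bridges whose length is superexponential in $N$.
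- Denisov, FitzGerald and Wachtel [11] treated walks conditioned forever, with $N\le k^a$. They need $a<3/50$ for the edge and $a<1/16$ for linear statistics.
- For simple steps, with pinned ends or with conditioning forever, determinantal kernels give local limits in much wider regimes [12–14].

To our knowledge, no earlier result compares the law of the entire configuration with the matrix model as $N$ grows.

The purpose of this paper is to make that comparison in total variation, for simple steps, and to find its exact range. For walkers started from neighboring sites, with the eigenvalues rounded to the lattice, we show the following.

(i) At times $0=k_0<k_1<\dots<k_r=K$, the distance between the joint laws is at most $C\sum_iN^2/(k_i-k_{i-1})$, where $C$ is an absolute constant. For $K=\infty$ the same bound holds from every initial configuration (Theorem 1).

(ii) At any time $k\le K$, the distance tends to $1$ if $N^2/k\to\infty$ (Theorem 2).

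(iii) If $N\to\infty$, $N^2/k\to c\in(0,\infty)$ and $k/K\to\tau$, the distance is asymptotically at least an explicit positive function of $c$ and $\tau$. If $\tau<1$ or $k=K$, this function is the exact limiting distance to the eigenvalue density restricted to the lattice (Theorem 3).

Suppose therefore that $k\to\infty$, and that either $k=K$ or $\limsup k/K<1$. Then *the walkers at time $k$ can be coupled to coincide with the rounded eigenvalues, with probability tending to one, if and only if $N=o(\sqrt k)$.*

The form of the answer is analogous to the transition between Wishart matrices and the GOE [15,16]. The proof of (i) starts from the description of nonintersecting walks by tensor products of representations, which goes back to Biane [17]. It reduces all transition determinants to those starting from neighboring sites. The proofs of (ii) and (iii) use the Hahn polynomials of Refs. [9,12] and the recurrence-coefficient approach of Breuer and Duits [18].

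## II. MODEL AND DETERMINANTAL FORMULAE

### A. Vicious walks

Let $\mathbb L_k=(2\mathbb Z+k+N-1)^N$, and let $\Lambda_k$ be the set of its strictly increasing points. Put $\rho_j=2j-N-1$, so that $\rho\in\Lambda_0$ and $|\rho|^2=(N^3-N)/3$. Write
$$h(y)=\prod_{i<j}(y_j-y_i),\qquad S_l(y)=\sum_jy_j^l .$$
Let $p_m(u)=2^{-m}\binom{m}{(m+u)/2}$ and $\gamma_m(u)=(2\pi m)^{-1/2}e^{-u^2/2m}$, and set
$$v_m(x,y)=\det[p_m(y_j-x_i)],\qquad f_m(x,y)=\det[\gamma_m(y_j-x_i)].$$

Denote by $X(k)$ the positions of $N$ simple random walks started from $\rho$ and conditioned not to meet up to time $K$. Given integers $0=k_0<\dots<k_r=K$, put $m_i=k_i-k_{i-1}$. By the Lindström–Gessel–Viennot formula, the law of $(X(k_i))_{i\le r}$ is
$$V(y)=Z_V^{-1}\prod_{i=1}^rv_{m_i}(y^{i-1},y^i),\qquad y^0=\rho,\quad y^i\in\Lambda_{k_i}. \tag{1}$$
The survival probability is [19,9]
$$Z_V=Z_V(K)=2^{-NK}\prod_{1\le i\le j\le K}\frac{N+i+j-1}{i+j-1}. \tag{2}$$

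For $K=\infty$ and any $x\in\Lambda_0$, the conditioned walk is defined by (1) with $y^0=x$ and with $Z_V^{-1}$ replaced by $h(y^r)/h(x)$. Unless stated otherwise, $K$ is finite.

Constants $C$ and $O(\cdot)$ are absolute unless indicated. The total variation norm of a measure is $\|\cdot\|$, and $d_{\rm TV}$ is half the norm of the difference of two laws.

### B. Two-matrix model

Let $H(t)$, $0\le t\le K$, be the Hermitian matrix process with the following independent components. The $H_{jj}$ and the $\sqrt2\,{\rm Re}H_{jl}$, $j<l$, are standard Brownian motions. The $\sqrt2\,{\rm Im}H_{jl}$ are Brownian bridges from $0$ to $0$ on $[0,K]$, or Brownian motions if $K=\infty$.

Up to scale, $H(t)$ is the Pandey–Mehta matrix with $\alpha^2=1-t/K$. Let $Y(t)$ be its increasing eigenvalues. By Refs. [2,5], the joint density of $(Y(k_i))_{i\le r}$ is
$$g(z)\propto h(z^1)\prod_j\gamma_{m_1}(z^1_j)\prod_{i=2}^rf_{m_i}(z^{i-1},z^i), \tag{3}$$
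with an additional factor $h(z^r)$ if $K=\infty$. We write $[Y(k)]$ for the nearest point of $\mathbb L_k$.

Put $s=s(m)=m(1-m/2K)$. At time $m$ we have $EH_{ij}H_{ln}=s\delta_{in}\delta_{jl}+(m-s)\delta_{il}\delta_{jn}$. The power sums of $Y(m)$ therefore satisfy
$$\begin{gathered}ES_2=N^2s+O(Nm),\qquad ES_4=2N^3s^2+O(N^2m^2),\\ \|S_{2l}\|_4\le C_lN^{l+1}m^l,\qquad \|S_{2l}-ES_{2l}\|_4\le C_l(Nm)^l .\end{gathered} \tag{4}$$
The means follow from Wick's formula. The variances follow from the Gaussian Poincaré inequality, since $|\nabla{\rm tr}H^{2l}|^2=4l^2S_{4l-2}$. Hypercontractivity gives the $L^4$ bounds. Also, $S_1$ is centered Gaussian with variance $Nm$.

### C. Product formulae

The determinants starting from $\rho$ factorize:
$$v_m(\rho,y)=\Big(\frac2m\Big)^{\binom N2}h(y)\prod_{l=1}^{N-1}\Big(1+\frac lm\Big)^{-l}\prod_jp_{m+N-1}(y_j), \tag{5}$$
$$f_m(\rho,y)=\Big(\frac2m\Big)^{\binom N2}h(y)\,e^{-|\rho|^2/2m}J_m(y)\prod_j\gamma_m(y_j), \tag{6}$$
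where
$$J_m(y)=\prod_{i<j}\frac{\sinh((y_j-y_i)/m)}{(y_j-y_i)/m}.$$
Formula (5) is Eq. (1.2) of Ref. [9], and (6) is a Vandermonde determinant. The product formula for $\sinh$ gives
$$0\le\frac{NS_2-S_1^2}{6m^2}-\log J_m\le \frac{CNS_4}{m^4}. \tag{7}$$

Put $\bar m=m+N$. Then $\log[p_{\bar m-1}(u+1)/p_{\bar m-1}(u-1)]=-2\,{\rm artanh}(u/\bar m)$. We sum this outward from the center, where Stirling's formula applies, and obtain
$$\log p_{m+N-1}(u)=\log 2\gamma_{\bar m}(0)+O(\bar m^{-1})-\frac{u^2}{2\bar m}-\frac{(u^2-1)^2}{12\bar m^3}-\Theta_m(u). \tag{8}$$
The $O$ term does not depend on $u$. The remainder $\Theta_m\in[0,\infty]$ collects the terms of order at least five in the series of artanh. For $|u|\le\bar m/2$,
$$\Theta_m(u)=\frac{u^6}{30\bar m^5}+O\Big(\frac{u^4}{\bar m^5}+\frac{u^8}{\bar m^7}\Big). \tag{9}$$
In particular, $\min(1,\Theta_m(u))\le Cu^6/m^5$ at every lattice point.

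## III. DIFFUSION APPROXIMATION WITH GROWING $N$

**Theorem 1.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0=k_0<\dots<k_r$ be integers such that*
$$\varepsilon:=\sum_{i=1}^r\frac{N^2}{k_i-k_{i-1}}\le\varepsilon_0 .$$

*(a) If $k_r=K$ and the walkers start from $\rho$, then*
$$d_{\rm TV}\big((X(k_i))_{i\le r},([Y(k_i)])_{i\le r}\big)\le C\varepsilon,\qquad \sum_y|V(y)-2^{Nr}g(y)|\le C\varepsilon .$$

*(b) If $K=\infty$, the first bound holds for every starting point $x\in\Lambda_0$, with $Y(t)$ replaced by the eigenvalues of ${\rm diag}(x)+H(t)$.*

After enlarging $C$, the bounds on $d_{\rm TV}$ hold trivially for $\varepsilon>\varepsilon_0$ as well. For a single time $k<K$, we take the two times $k,K$ and get the bound $CN^2(1/k+1/(K-k))$.

The proof compares the walkers with nonintersecting Brownian motions started from $\rho$. Their joint density is
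$$g^\rho(z)=Z_B^{-1}\prod_if_{m_i}(z^{i-1},z^i),\qquad z^0=\rho,$$
where $Z_B$ is the integral of $f_K(\rho,\cdot)$ over increasing configurations. By (3) and (6),
$$g^\rho(z)/g(z)=J_{m_1}(z^1)/EJ_{m_1}(Y(m_1)). \tag{10}$$
Let $G(y)=2^{Nr}g^\rho(y)$, regarded as a measure on $\prod_i\Lambda_{k_i}$.

### A. Schur functions and hidden increments

Let $\Delta_x(\zeta)=\det[\zeta_i^{x_j}]$. For $\mu\in\Lambda_m$, the ratio $\chi_\mu=\Delta_\mu/\Delta_\rho$ is a Schur function of $\zeta_1^2,\dots,\zeta_N^2$ times a power of $\prod_i\zeta_i$. The Littlewood–Richardson rule [20] gives
$$\Delta_x\chi_\mu=\sum_yc_{x\mu}^y\Delta_y,\qquad c_{x\mu}^y\ge0 .$$

Let $\phi$ be a rapidly decreasing function on $2\mathbb Z+m$, and put $\hat\phi(\zeta)=\sum_u\phi(u)\zeta^u$. The Cauchy–Binet formula gives
$$\Delta_x\prod_i\hat\phi(\zeta_i)=\sum_y\det[\phi(y_j-x_i)]\,\Delta_y .$$
We take this identity for $x=\rho$, multiply it by $\Delta_x/\Delta_\rho$, and compare coefficients. The result is
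$$\det[\phi(y_j-x_i)]=\sum_{\mu\in\Lambda_m}c_{x\mu}^y\det[\phi(\mu_j-\rho_i)]. \tag{11}$$
The same nonnegative coefficients thus serve for $v_m$ and for $f_m$.

By (11), $G$ is the $y$-marginal of the positive measure
$$\hat G(\mu,y)=Z_B^{-1}\prod_{i=1}^rc_{y^{i-1}\mu^i}^{y^i}\,2^Nf_{m_i}(\rho,\mu^i).$$
The sum over $y$ of the product of the $c$'s is the sum of the coefficients of $\Delta_\rho\prod_i\chi_{\mu^i}$ in the basis $\{\Delta_y\}$. It is therefore symmetric in $\mu^1,\dots,\mu^r$. Moreover, $\mu^1=y^1$. This proves the following *exchange property*: the $\mu^i$-marginal of $\hat G$ is the $y^1$-marginal of the measure $G$ obtained by moving $m_i$ to the first place.

### B. From lattice points to cells

The next inequality is proved in the Appendix.

**Lemma 1.** *Let $y_{j+1}-y_j\ge2$ for all $j$, and let $u$ be uniform on $[-1,1]^N$. Let $F$ be symmetric, with $F(z)+\lambda|z|^2/2$ convex. Then for $\beta=1,2$,*
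$$h(y)^\beta e^{F(y)}\le e^{\lambda N^2/6}\,E\big[h(y+u)^\beta e^{F(y+u)}\big].$$

The Harish-Chandra formula, quoted in Sec. V of Ref. [2], reads
$$f_m(x,z)\propto h(x)h(z)e^{-(|x|^2+|z|^2)/2m}\int_{U(N)}e^{{\rm tr}({\rm diag}(x)U{\rm diag}(z)U^\dagger)/m}dU .$$
The logarithm of the integral is symmetric and convex in $z$, and likewise in $x$.

Hence Lemma 1 applies to $g^\rho$ and to $g$ as functions of $z^i$. For $i<r$ we have $\beta=2$ and $\lambda=m_i^{-1}+m_{i+1}^{-1}$. For $i=r$ we have $\beta=1$ and $\lambda=m_r^{-1}$. Applying the lemma to one variable after another gives
$$G\le e^{\varepsilon/3}[g^\rho],\qquad 2^{Nr}g\le e^{\varepsilon/3}[g]\qquad\text{on }\prod_i\Lambda_{k_i}, \tag{12}$$
where brackets denote the law after rounding.

### C. Ratio of the two weights

For $y\in\mathbb L_m$ define
$$Q_m(y)=\frac{e^{|\rho|^2/2m}}{J_m(y)}\prod_{l=1}^{N-1}\Big(1+\frac lm\Big)^{-l}\prod_j\frac{p_{m+N-1}(y_j)}{2\gamma_m(y_j)} .$$
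By (5) and (6), $v_m(\rho,y)=2^Nf_m(\rho,y)Q_m(y)$. Although $\log Q_m$ can be of order $N^3/m$, it fluctuates only on the scale $N^2/m$.

**Lemma 2.** *There is an absolute $\eta>0$ with the following property. Let $m\le K\le\infty$, $\epsilon=N^2/m$ and $z=Y(m)$. Let $\Xi$ be any of*
$$\log Q_m([z])+\frac{N^3m}{24K^2},\qquad \log J_m(z)-\frac{N^3s}{6m^2},\qquad \log J_m([z])-\frac{N^3s}{6m^2}.$$
*If $t\ge1$ and $tN/m\le\eta$, then*
$$\|\min(1,|\Xi|)\|_4\le C\epsilon(1+\epsilon),\qquad \log Ee^{t\Xi}\le C(1+t\epsilon)^2 .$$
*For the last two choices, the first bound holds for $\|\Xi\|_4$ itself.*

*Proof.* All power sums below are evaluated at $z$. Put
$$\Gamma=(1+\epsilon)\Big(\epsilon+\frac{S_2}{m^2}\Big)+\frac{S_1^2}{m^2}+\frac{NS_4}{m^4}.$$
By (4), $\|\Gamma\|_4\le C\epsilon(1+\epsilon)$.

Rounding increases $\Gamma$ by at most a constant factor. It changes $NS_2/m^2$ and $S_4/m^3$ by $O(\Gamma)$, because $2N|u|\le N^2+u^2$ and $2|u|^3/m^3\le u^2/m^2+u^4/m^4$. Therefore (7) and (8) give
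$$\log Q_m([z])=-\frac{N^3}{6m}+\frac{NS_2}{3m^2}-\frac{S_4}{12m^3}+O(\Gamma)-\sum_j\Theta_m([z]_j). \tag{13}$$
Similarly, both $\log J_m(z)$ and $\log J_m([z])$ equal $NS_2/6m^2+O(\Gamma)$.

By (4), the first three terms of (13) have mean
$$-\frac{N^3}{6m}\Big(1-\frac sm\Big)^2+O(\epsilon)=-\frac{N^3m}{24K^2}+O(\epsilon),$$
and their fluctuation is $O(\epsilon)$ in $L^4$. The last sum in (13), truncated at $1$, is at most $C(S_6+N)/m^5$, which is $O(\epsilon^2)$ in $L^4$. This proves the first bound for $Q_m$. For $J_m$ it follows from (4) in the same way.

For the second bound, we claim that in all three cases
$$\Xi\le\lambda_2(S_2-ES_2)-\lambda_4(S_4-ES_4)+\frac{CS_1^2}{m^2}+C\epsilon(1+\epsilon),$$
with deterministic $0\le\lambda_2\le CN/m^2$ and $0\le\lambda_4\le m^{-3}$. For $Q_m$, drop $\Theta_m$ in (13) and absorb the quartic part of $\Gamma$ into $-S_4/12m^3$, which is possible for small $\eta$. For $J_m$, use the one-sided bound in (7) and take $\lambda_4=0$.

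By Hölder's inequality, it suffices to treat the three random terms separately, with $3t$ in place of $t$.

The variable $S_2$ is a sum of $N^2$ independent squared Gaussians of variance at most $m$, and $3t\lambda_2\le1/4m$ for small $\eta$. The logarithm of its exponential moment is thus at most $Ct^2\lambda_2^2N^2m^2\le C(t\epsilon)^2$. The term with $S_1^2$ contributes a constant, since $tN/m\le\eta$.

For the quartic term we use an inequality of Bobkov and Götze [21]: a convex function $F$ of a standard Gaussian vector satisfies $\log Ee^{-(F-EF)}\le\frac12E|\nabla F|^2$. Indeed, let $\nu$ be a law with relative entropy $\mathcal H$. Convexity and Talagrand's inequality $W_2^2\le2\mathcal H$ give
$$EF-E_\nu F\le\|\nabla F\|_2\sqrt{2\mathcal H}\le\mathcal H+\tfrac12E|\nabla F|^2,$$
and the Gibbs variational principle applies. Since ${\rm tr}H^4$ is convex, the quartic term contributes at most $Ct^2\lambda_4^2\,mES_6\le C(t\epsilon)^2$. ∎

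We will combine Lemma 2 with the elementary inequality
$$|e^\Xi-1|\le\min(1,|\Xi|)\max(1,e^\Xi),\qquad \Xi\in[-\infty,\infty). \tag{14}$$

### D. Survival probabilities

**Lemma 3.** *Let $\omega=e^{N^3/24K}Z_V/Z_B$. If $\epsilon=N^2/K\le A$ and $4N/K\le\eta$, then $|\log\omega|\le C_A\epsilon$.*

*Proof.* Put $\psi=N(N-1)/4$ and $A_N=2^{\binom N2}E|h(\mathbf n)|/N!$, where $\mathbf n$ is a standard Gaussian vector. By (6),
$$Z_B=A_NK^{-\psi}e^{-|\rho|^2/2K}EJ_K(Y(K)).$$
Lemma 2 gives $\log EJ_K(Y(K))=N^3/12K+O_A(\epsilon)$. Here we use (14) for the upper bound and Jensen's inequality for the lower bound. Thus
$$\log Z_B=\log(A_NK^{-\psi})-\frac{N^3}{12K}+O_A(\epsilon).$$

By (5) and the central limit theorem with convergence of moments, $j^\psi Z_V(j)\to A_N$ as $j\to\infty$ with $N$ fixed. By (2),
$$\frac{Z_V(j)}{Z_V(j-1)}=\prod_{l=0}^{N-1}\frac{1+l/2j}{1+l/j}.$$
For $j>K$, the increments of $\log(j^\psi Z_V(j))$ are therefore $N^3/8j^2+O(N^2/j^2+N^4/j^3)$. Summing them gives
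$$\log Z_V=\log(A_NK^{-\psi})-\frac{N^3}{8K}+O_A(\epsilon).$$
The lemma follows, since $\frac1{24}-\frac18+\frac1{12}=0$. ∎

### E. Proof of Theorem 1

(a) Put $\epsilon_i=N^2/m_i$. By (10), (14) and Lemma 2,
$$\|g^\rho/g-1\|_{L^2(g)}\le C\epsilon_1. \tag{15}$$
The corresponding bound holds for every ordering of the $m_i$. Combining the exchange property, (12) and (15), we obtain
$$\hat G[\phi(\mu^i)]\le C\,\|\phi([Y(m_i)])\|_2\qquad\text{for all }\phi\ge0. \tag{16}$$

Set $\Xi_i=\log Q_{m_i}(\mu^i)+N^3m_i/24K^2$ and $\Xi=\sum_i\Xi_i$. By (16) and Lemma 2,
$$\hat G[\min(1,|\Xi|)^2]^{1/2}\le\sum_i\hat G[\min(1,|\Xi_i|)^2]^{1/2}\le C\varepsilon .$$
By convexity, $e^{2\Xi}\le\sum_i(\epsilon_i/\varepsilon)e^{2\varepsilon\Xi_i/\epsilon_i}$. We apply (16), and then Lemma 2 with $t=4\varepsilon/\epsilon_i$. This is allowed because $tN/m_i=4\varepsilon/N\le\eta$. It gives $\hat G[e^{2\Xi}]\le C$. Now (14) and the Cauchy–Schwarz inequality yield
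$$\hat G[|e^\Xi-1|]\le C\varepsilon .$$

By (11) with $\phi=p_{m_i}$, the $y$-marginal of $e^\Xi\hat G$ is exactly $\omega V$. Hence $\|\omega V-G\|\le C\varepsilon$, and Lemma 3 gives $\|V-G\|\le C\varepsilon$.

In particular, $G$ has mass at least $1-C\varepsilon$. Since $G\le e^{\varepsilon/3}[g^\rho]$ and $[g^\rho]$ has mass one, it follows that $\|G-[g^\rho]\|\le C\varepsilon$. By (15), $\|[g^\rho]-[g]\|\le C\varepsilon$. This proves the first bound.

For the second bound, (10), (12) and Lemma 2 give
$$\sum_y|G(y)-2^{Nr}g(y)|\le e^{\varepsilon/3}E\left|\frac{J_{m_1}([Y(m_1)])}{EJ_{m_1}(Y(m_1))}-1\right|\le C\varepsilon .$$

(b) The eigenvalues of ${\rm diag}(x)+H(t)$ form Dyson's model. Their joint density is
$$g^x(z)=\frac{h(z^r)}{h(x)}\prod_if_{m_i}(z^{i-1},z^i),\qquad z^0=x.$$
Define $G$ and $\hat G$ with $y^0=x$ and with $h(y^r)/h(x)$ in place of $Z_B^{-1}$. Then $G\le e^{\varepsilon/3}[g^x]$ as in (12), now with $\beta=2$ in the last variable too.

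Weyl's dimension formula gives $\sum_yc_{x\mu}^yh(y)=h(x)h(\mu)/h(\rho)$. The $\mu$-marginal of $\hat G$ is therefore
$$\prod_i2^Nf_{m_i}(\rho,\mu^i)\,h(\mu^i)/h(\rho),$$
which does not depend on $x$. For $x=\rho$, the bound (16) follows as before, with $Y$ the eigenvalues of $H$. It therefore holds for every $x$.

With $K=\infty$ we have $\Xi=\sum_i\log Q_{m_i}(\mu^i)$, and the $y$-marginal of $e^\Xi\hat G$ is $V$ itself. The argument of part (a) gives $\|V-G\|+\|G-[g^x]\|\le C\varepsilon$. ∎

## IV. HAHN ENSEMBLE AND FAILURE OF THE APPROXIMATION

From now on we observe a single time $1\le k\le K$. Let $V$ be the law of $X(k)$, and let $g$ be the density of $Y(k)$. Put
$$k'=2K-k,\quad s=\frac{kk'}{2K},\quad M=k+N-1,\quad M'=k'+N-1,\quad L=K+N-1 .$$

### A. Expansion over even partitions

Let $R_j$ be a simple random walk bridge from $0$ to $0$ of length $2L=M+M'$. The law of $R_M$ is $w\propto p_Mp_{M'}$. Its orthonormal polynomials $P_0,\dots,P_M$ are Hahn polynomials with both parameters equal to $-L-1$. Their recurrence [22] is $uP_n=\alpha_{n+1}P_{n+1}+\alpha_nP_{n-1}$, where $\alpha_0=\alpha_{M+1}=0$ and otherwise
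$$\alpha_n^2=(M-n+1)(M'-n+1)\beta_n^2,\qquad \beta_n^2=\frac{n(2L-n+2)}{(2L-2n+2)^2-1}. \tag{17}$$
Set $\theta_n^2=\prod_{l=0}^{n-1}(M-l)/(M'-l)$.

Let $W(y)\propto h(y)^2\prod_jw(y_j)$ be the Hahn ensemble on $\Lambda_k$. Its support contains that of $V$. For partitions $\kappa$ with at most $N$ parts and $\kappa_1\le k$, the functions
$$\Psi_\kappa(y)=\frac{\det[P_{\kappa_i+N-i}(y_j)]}{\det[P_{N-i}(y_j)]}$$
form an orthonormal basis of $L^2(W)$. Thus
$$V=\sum_\kappa e_\kappa\Psi_\kappa W,\qquad e_\kappa=E\Psi_\kappa(X(k)).$$

**Lemma 4.** *The coefficient $e_\kappa$ vanishes unless all parts of $\kappa$ are even. In that case*
$$e_\kappa=\prod_i\ \prod_{n\in N-i+\{1,3,\dots,\kappa_i-1\}}\frac{\theta_{n+1}\beta_n}{\theta_{n-1}\beta_{n+1}},\qquad 0\le e_\kappa\le\Big(\frac M{M'}\Big)^{|\kappa|/2}. \tag{18}$$

*Proof.* Let $P_n^*$ be the orthonormal polynomials of $R_L$. We use the factorial moments of the hypergeometric law. They show that $\phi\mapsto E[\phi(R_M)|R_L]$ preserves the degree $n\le M$ and multiplies the leading coefficient by $\prod_{l<n}(M-l)/(L-l)$. By time reversal, its adjoint does the same with the factor $\prod_{l<n}(L-l)/(M'-l)$. Orthogonality then forces $E[P_n(R_M)|R_L]=\theta_nP_n^*(R_L)$, that is,
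$$(P_np_M)*p_{K-k}=\theta_nP_n^*p_L .$$

Let $\varphi_n=P_n^*p_L/\|p_L\|_{\ell^2}$, which are orthonormal in $\ell^2$, and put $n_i=\kappa_i+N-i$. By (1), (5) and the Cauchy–Binet formula, $e_\kappa$ is proportional to
$$\Big(\prod_i\theta_{n_i}\Big)I(\varphi_{n_1},\dots,\varphi_{n_N}),\qquad I(\phi_1,\dots,\phi_N)=\sum_{z_1<\dots<z_N}\det[\phi_i(z_j)].$$
By Okada's minor-summation formula [23], $I$ is the Pfaffian with entries $\sum_{u,v}{\rm sgn}(v-u)\phi_i(u)\phi_j(v)$. For odd $N$ the matrix is bordered by the sums $\sum_u\phi_i(u)$.

We next invert the sign kernel, as in the construction of skew orthogonal polynomials [9]. We have $p_{L-1}(u\pm1)=p_L(u)(L\mp u)/L$. For $\chi=u^np_{L-1}$ with $n<L$, this gives
$$\chi(u+1)+\chi(u-1)=\tfrac2L\big((L-n)u^n+\cdots\big)p_L,$$
$$\chi(u+1)-\chi(u-1)=-\tfrac2L\big(u^{n+1}+\cdots\big)p_L .$$
Let $D$ be the linear map sending the first function to the second. It is defined on the span of $\varphi_0,\dots,\varphi_{L-1}$. Telescoping gives
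$$\sum_uD\varphi(u)=0,\qquad \sum_u{\rm sgn}(v-u)D\varphi(u)=\varphi(v). \tag{19}$$
Hence $D$ is skew-symmetric. It raises the degree by one. Comparing leading coefficients, with (17) for $M=M'=L$, gives
$$D\varphi_n=\beta_n\varphi_{n-1}-\beta_{n+1}\varphi_{n+1},\qquad\beta_0=0.$$

Suppose that $n\notin\{l_2,\dots,l_N\}$. By (19), the Pfaffian for $I(D\varphi_n,\varphi_{l_2},\dots,\varphi_{l_N})$ has a zero row. Therefore
$$\beta_{n+1}I(\varphi_{n+1},\varphi_{l_2},\dots,\varphi_{l_N})=\beta_nI(\varphi_{n-1},\varphi_{l_2},\dots,\varphi_{l_N}).$$
Apply this to the index of the last nonzero part of $\kappa$. If that part is $1$, the right side vanishes. Otherwise the part decreases by $2$, at the cost of a factor $\beta_n/\beta_{n+1}$. Induction and $e_\emptyset=1$ give the product formula.

The bound holds because $\beta_n$ increases for $n\le L$ and $\theta_{n+1}/\theta_{n-1}\le M/M'$. ∎

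The same proof applies to $Y(k)$, starting from (3). The walk bridge becomes a Brownian bridge of length $2K$, so $w=\gamma_s$, and $W$ becomes the GUE with variance $s$. The operator $D$ becomes $\frac12d/du$, and we use the integral form of Okada's formula from the Appendix of Ref. [2]. We mark the resulting objects by a superscript $\circ$. Then $e^\circ_\kappa=E\Psi^\circ_\kappa(Y(k))$ is given by the same product, with
$$(\alpha_n^\circ)^2=ns,\qquad\theta_n^\circ=(k/k')^{n/2},\qquad\beta_n^\circ\propto\sqrt n .$$

We also need the following *multiplication rule*. Let $\phi$ be a polynomial, and let $\mathcal J$ be the Jacobi matrix with off-diagonal entries $\alpha_n$. Multiplying $\det[P_{n_i}(y_j)]$ by $\sum_j\phi(y_j)$ applies $\phi(\mathcal J)$ to each row in turn. Now subtract the mean under $W$, which is $\sum_{n<N}\phi(\mathcal J)_{nn}$. The remaining terms involve only entries $\phi(\mathcal J)_{nn'}$ with $n,n'$ within $|\kappa|+\deg\phi$ of $N$. Their number is bounded in terms of $|\kappa|$ and $\deg\phi$. The same rule holds for the $\Psi^\circ_\kappa$.

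### B. The regime $N^2\gg k$

**Theorem 2.** *For walkers started from $\rho$, and for all $N$ and $1\le k\le K$,*
$$d_{\rm TV}(X(k),[Y(k)])\ge1-C\Big(\frac k{N^2}+\frac1N\Big)^2 .$$

*Proof.* We may assume $N\ge2$. With $d=N-n$, formula (17) reads
$$\alpha_n^2=\frac{n(k+d)(k'+d)(2K+2d+n)}{(2K+2d)^2-1}. \tag{20}$$
For $d\ge0$ this is at least $n(k+d)(k'+d)/(2K+2d)$. Since $2s\le K$, that is at least $n(s+d/2)$. Hence
$$E_WS_2=\alpha_N^2+2\sum_{n<N}\alpha_n^2\ge N^2s+\frac{N^3-N}6 .$$

For bounded $|d|$ and $1\le n\le M$, (20) gives $\alpha_n^2\le C(Nk+N^2)$. We expand $(S_2-E_WS_2)^2$ by the multiplication rule and use $0\le e_\kappa\le1$. This gives
$$\|S_2(X(k))-E_WS_2\|_2\le C(Nk+N^2).$$
Rounding changes $S_2$ by at most $2\sqrt{NS_2}+N$. So by (4),
$$\|S_2([Y(k)])-N^2s\|_2\le C(Nk+N^2).$$
Apply Chebyshev's inequality to the event $S_2>N^2s+(N^3-N)/12$ under both laws. ∎

## V. CRITICAL WINDOW

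Let $\tilde Y(k)$ have law proportional to $g(y)$ on $\Lambda_k$. For $\tau\in[0,1]$ put $a=1-\tau/2$, $b=\tau/2$ and
$$\sigma(\tau)^2=\frac1{18(a^2+b^2)}+\frac{a^2(1-3ab)^2}{36(a^4+b^4)} .$$
At the GUE end $\sigma(0)^2=1/12$, and at the GOE end $\sigma(1)^2=11/96$. We write ${\rm erf}(x)=2\pi^{-1/2}\int_0^xe^{-u^2}du$.

**Theorem 3.** *Let the walkers start from $\rho$. Suppose that $N\to\infty$, $N^2/k\to c\in(0,\infty)$ and $k/K\to\tau\in[0,1]$. Then*
$$\liminf d_{\rm TV}(X(k),[Y(k)])\ge{\rm erf}\big(c\,\sigma(\tau)/\sqrt8\big).$$
*If $\tau<1$, or if $k=K$ throughout, then*
$$\lim d_{\rm TV}(X(k),\tilde Y(k))={\rm erf}\big(c\,\sigma(\tau)/\sqrt8\big).$$

Taking $c$ small shows that the linear dependence on $\varepsilon$ in Theorem 1(a) is optimal. The proof occupies this section, and constants may now depend on $c$.

### A. Linear statistics

Let $T_n$ be the Chebyshev polynomials, and put $q=b/a$. Define
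$$\xi_n(y)=\sum_j2T_n\Big(\frac{y_j}{2\sqrt{Ns}}\Big)+N\mathbf 1_{n=2},\qquad n\ge1 .$$
By Wick's formula, the GUE mean of $\xi_n$ tends to zero.

By (20), $\alpha_n^2=ns(1+O(1/N))$ uniformly for $n\le2N$. The mean $E_WS_l$ is a sum of products of the $\alpha_n$ with nonnegative coefficients, so it equals its GUE value times $1+O_l(1/N)$. Hence $E_W\xi_n$ is bounded. We pass to a subsequence on which $E_W\xi_n\to\delta_n$ for all $n$. The values found below do not depend on the subsequence. Put $\hat\xi_n=\xi_n-E_W\xi_n$.

Near the index $N$, the matrix $\mathcal J/\sqrt{Ns}$ tends to the sum of the two unit shifts. By the multiplication rule, $\hat\xi_n$ acts in the limit by moving one index by $\pm n$.

Identify $\Psi_\kappa$ with the Schur function $s_\kappa$. By the Murnaghan–Nakayama rule [20], the limiting operator is $\mathsf p_n+\mathsf p_n^\perp$. Here $\mathsf p_n$ is multiplication by the power sum, and $\mathsf p_n^\perp=n\,\partial/\partial\mathsf p_n$. Thus each polynomial $\mathcal P(\hat\xi)$ is a combination of boundedly many $\Psi_\kappa$, and its coefficients converge to the Schur coefficients of $\mathcal P(\mathsf p+\mathsf p^\perp)1$. By triangularity, every $s_\kappa$ arises from some $\mathcal P$.

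By (18), $e_\kappa\to q^{|\kappa|/2}$ for even $\kappa$. Littlewood's identity [20] gives
$$\mathcal F:=\sum_{\kappa\ {\rm even}}q^{|\kappa|/2}s_\kappa=\exp\sum_n\frac{q^n}{2n}(\mathsf p_n^2+\mathsf p_{2n}).$$
Pairing with $e^{\sum t_n\mathsf p_n}$ amounts to the substitution $\mathsf p_n=nt_n$. The limiting moments of $\hat\xi$ under $V$ therefore have the generating series
$$\big\langle\mathcal F,e^{\sum t_n(\mathsf p_n+\mathsf p_n^\perp)}1\big\rangle=\exp\sum_n\Big(\frac n2(1+q^n)t_n^2+q^nt_{2n}\Big).$$

Let $\mathcal G_q(\delta)$ be the law of independent Gaussians with means $\delta_n+q^{n/2}\mathbf 1_{n\ {\rm even}}$ and variances $n(1+q^n)$. Under $W$ the same computation applies with $\mathcal F=1$, and it also applies to the $\Psi_\kappa^\circ$. We conclude that, with convergence of all moments,
$$\xi\Rightarrow\mathcal G_q(\delta)\ \text{under }V,\qquad\xi\Rightarrow\mathcal G_0(\delta)\ \text{under }W,\qquad\xi(Y(k))\Rightarrow\mathcal G_q(0). \tag{21}$$
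Rounding $Y(k)$ changes $\xi_n$ by $O(\sqrt{N/s})=o(1)$ in probability.

### B. Restriction to the lattice

Let $W^\circ$ be the measure on $\Lambda_k$ whose weights are $2^N$ times the density of the ordered GUE eigenvalues.

The orthonormal Hermite functions $\phi_n=P_n^\circ\sqrt{\gamma_s}$ satisfy $\|\phi_n^{(j)}\|_2\le C_j((n+1)/s)^{j/2}$. Poisson summation gives $|2\sum_uF(u)-\int F|\le C_l\int|F^{(2l)}|$ on a lattice of spacing $2$. Hence
$$2\sum_u\phi_n(u)\phi_{n'}(u)=\delta_{nn'}+O_l\big(((n+n'+1)/s)^l\big).$$
The inner products of the $\Psi^\circ_\kappa$ in $L^2(W^\circ)$ are determinants of these sums. Taking $l=3$ gives the first statement below. Taking $l=1$ and using Hadamard's inequality gives the second:
$$W^\circ[\Psi_\kappa^\circ\Psi_{\kappa'}^\circ]\to\delta_{\kappa\kappa'},\qquad W^\circ[(\Psi_\kappa^\circ)^2]\le e^{C(N^2+|\kappa|)/s}. \tag{22}$$
In particular, the mass of $W^\circ$ tends to $1$, and $\xi\Rightarrow\mathcal G_0(0)$ under $W^\circ$, with moments.

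Suppose that $\tau<1$. Multiplied by the GUE density, the series $\sum e^\circ_\kappa\Psi^\circ_\kappa$ converges uniformly for fixed $N$, because the Hermite functions are uniformly bounded. The sum has Gaussian tails and the same symmetric moments as $g$, so it equals $g$. Thus
$$2^Ng=\sum_\kappa e^\circ_\kappa\Psi^\circ_\kappa W^\circ\quad\text{on }\Lambda_k. \tag{23}$$
We have $e_\kappa^\circ\le(k/k')^{|\kappa|/2}$, and the number of partitions grows subexponentially. By (22), the tails of the series are therefore small in $L^2(W^\circ)$, uniformly for large $N$. It follows that the mass of (23) tends to $1$, and that $\xi(\tilde Y(k))\Rightarrow\mathcal G_q(0)$.

### C. The shift

Fix reference measures $R_N$ whose mass tends to $1$ and under which $\xi$ converges in law. Call a sequence of probability measures $P_N$ *$\xi$-determined* if $\limsup\|P_N-F(\xi)R_N\|$ can be made arbitrarily small, with $F$ a bounded continuous function of finitely many $\xi_n$. We use two facts.

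(F1) Suppose that two sequences are $\xi$-determined and that $\xi$ converges in law under each. Then their distance converges to the distance between the two limit laws. Indeed, $R_N[|F-F'|]$ converges, and the approximation errors pass to the limit by lower semicontinuity of the norm.

(F2) Suppose that $\xi$ is tight under $P_N$. Suppose also that $P_N/R_N=C_Ne^{\ell(\xi)+o(1)}$ uniformly on sets where $\xi_1,\dots,\xi_8$ are bounded, with $\ell$ linear in these variables. Then $P_N$ is $\xi$-determined, and its limit law is the normalized tilt of the reference limit by $e^\ell$. Indeed, tightness bounds $C_N$ away from $0$ and $\infty$. Along a subsequence with $C_N\to C_*$, take $F$ to be $C_*e^\ell$ times a continuous cutoff. The total mass then determines $C_*$.

We apply (F2) to $W/W^\circ$, which is proportional to $\prod_jp_M(y_j)p_{M'}(y_j)/\gamma_s(y_j)$.

Where $\xi_1,\dots,\xi_8$ are bounded, each $S_{2l}$ with $l\le4$ equals a deterministic number of order $N(Nk)^l$ plus $O((Nk)^l)$. In particular $S_8=o(k^8)$, so (9) applies to every coordinate. Its error terms sum to $o(1)$. The terms $N^2S_2/k^3$, $NS_4/k^4$ and $S_6/k^5$ are constant up to $o(1)$. Since $1/s=1/k+1/k'$, formula (8) gives
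$$\log\frac W{W^\circ}={\rm const}+\frac N2\Big(\frac1{k^2}+\frac1{k'^2}\Big)S_2-\frac1{12}\Big(\frac1{k^3}+\frac1{k'^3}\Big)S_4+o(1).$$

Now substitute $S_2=Ns(\xi_2+N)$ and $S_4=(Ns)^2(\xi_4+4\xi_2+2N)$. Use $s/k\to a$, $s/k'\to b$ and $a+b=1$. We obtain
$$\ell(\xi)=\frac c{6a}\,\xi_2-\frac{c(1-3ab)}{12a}\,\xi_4 .$$
By (F2), $W$ is $\xi$-determined relative to $W^\circ$, and $\mathcal G_0(\delta)$ is the tilt of $\mathcal G_0(0)$ by $e^\ell$. Hence
$$\delta_2=\frac c{3a},\qquad\delta_4=-\frac{c(1-3ab)}{3a},\qquad\delta_n=0\ \text{otherwise}. \tag{24}$$

These values give $\sum_n\delta_n^2/(n(1+q^n))=c^2\sigma(\tau)^2$. Therefore
$$d_{\rm TV}(\mathcal G_q(\delta),\mathcal G_q(0))={\rm erf}\big(c\,\sigma(\tau)/\sqrt8\big).$$
The first assertion of Theorem 3 follows from (21) and lower semicontinuity.

### D. The exact distance

Let $\tau<1$. By (18), the tails of $\sum e_\kappa\Psi_\kappa$ are uniformly small in $L^2(W)$. By Sec. V A, any finite part of the series is, up to $o(1)$ in $L^2(W)$, a fixed polynomial in $\xi$. Since all moments are bounded, this polynomial can be replaced by a bounded continuous function.

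As $W$ is $\xi$-determined relative to $W^\circ$, so is $V$. By (22) and (23), the same argument applies to the law of $\tilde Y(k)$. Now (F1) gives the stated limit.

Finally, let $k=K$. We first show that $\xi(\tilde Y(K))$ is tight. With $r=1$ in Sec. III we have $\omega=\sum_yG(y)e^{\Xi(y)}$, where $\Xi=\log Q_K+N^3/24K$. The Cauchy–Schwarz inequality, (10), (12) and Lemma 2 give
$$\omega^2\le C\sum_y2^Ng(y).$$
By Lemma 3, $\omega$ is bounded below, and hence so is this sum. By (12), the law of $\tilde Y(K)$ is then at most a constant times that of $[Y(K)]$. This proves tightness.

By (5), the ratio of the law of $\tilde Y(K)$ to $V$ is proportional to $\prod_j\gamma_K(y_j)/p_L(y_j)$. By the computation in Sec. V C, it equals $C_Ne^{-\ell(\xi)/2+o(1)}$ where $\xi_1,\dots,\xi_8$ are bounded.

Apply (F2) and (F1) with $V$ as the reference. Under $\mathcal G_1(\delta)$, the variance of $\ell/2=c\xi_2/6-c\xi_4/48$ is
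$$c^2\Big(\frac19+\frac1{288}\Big)=c^2\sigma(1)^2 .$$
This gives the stated limit and completes the proof of Theorem 3. ∎

## VI. CONCLUDING REMARKS

For walkers started from neighboring sites and observed at a fixed fraction of the time $K$, we have shown that the two-matrix model gives the law of the entire configuration exactly when $N=o(\sqrt K)$. Sufficiency is Theorem 1, and necessity follows from Theorems 2 and 3 by passing to subsequences. Below the threshold, every limit law for a statistic of the rounded eigenvalues holds for the walkers as well.

In the critical window the discrepancy is carried by two collective modes, $\xi_2$ and $\xi_4$. A dilation of the matrix by a factor $1+O(1/N)$ shifts only $\xi_2$ in the limit. By (24), such a change of variance cannot remove the shift of $\xi_4$.

Two cases are not settled here.

- Theorem 1 needs time separations much larger than $N^2$. The microscopic bulk transition from GUE to GOE occurs at $K-k$ of order $K/N$, so it is covered only when $N^3=o(K)$.
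- Uniformity in the initial configuration is proved only for $K=\infty$.

## APPENDIX: PROOF OF THE CELL INEQUALITY

We prove Lemma 1. We begin with three identities, valid for all $y$:
$$Eh(y+u)=h(y),\qquad E\Big[h(y+u)\sum_ju_j\Big]=0,$$
$$E\big[h(y+u)(|y+u|^2-|y|^2)\big]=\frac{N^2}3h(y).$$
Each left side is an antisymmetric polynomial in $y$. Since $Eu=0$, its degree is at most $\binom N2$. It is therefore a multiple of $h$, which can be read off from the terms of top degree. In the third identity these terms are $\frac23\sum_jy_j\partial_jh+\frac N3h=\frac{N^2}3h$.

Since the gaps of $y$ are at least $2$, we have $h(y+u)\ge0$. So $h(y+u)/h(y)$ is a probability density with respect to the law of $u$. Let $E^h$ be the corresponding expectation, and put $\bar u=E^hu$. The second identity gives $\sum_j\bar u_j=0$.

We claim that $\sum_{j>l}\bar u_j\ge0$ for every $l$. Write $z=y+u$ and condition on $u_1,\dots,u_l$. The remaining variables have density proportional to
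$$h(z_{l+1},\dots,z_N)\prod_{i\le l<j}(z_j-z_i).$$
Under the first factor alone, $\sum_{j>l}u_j$ has mean zero, by the second identity in $N-l$ variables. The logarithm of that factor has mixed derivatives $(z_j-z_i)^{-2}\ge0$. By the continuous FKG inequality [24], increasing functions are therefore positively correlated under it. The second factor is nonnegative and increasing in $u_{l+1},\dots,u_N$. This proves the claim.

It follows that $y+\bar u$ majorizes $y$, so $y$ is a convex combination of permutations of $y+\bar u$. The function $\Phi(z)=F(z)+\lambda|z|^2/2$ is symmetric and convex. Hence
$$\Phi(y)\le\Phi(y+\bar u)\le E^h\Phi(y+u).$$
With the third identity, this gives $E^hF(y+u)\ge F(y)-\lambda N^2/6$. Jensen's inequality proves the case $\beta=1$.

For $\beta=2$, use $E[h^2e^F]\ge(E[he^{F/2}])^2$ and apply the case $\beta=1$ to $F/2$. ∎
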